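# On the Price of Spectral Model Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral model sharding is meant to let clients that hold only rank-$n$ factors train a layer of rank $N$. We determine how many client gradients this takes, over all possible strategies, as a function of the keep ratio $r=n/N$. For softmax regression, the number needed to reach excess risk $\varepsilon$ is $\varepsilon^{-\Theta(1/r)}$, up to a polynomial factor in $N$. The upper bound comes from a debiased sampling scheme. The lower bound holds against arbitrary adaptively chosen low-rank sub-models, even for well-specified data. For polynomial losses of fixed degree $D$ the price is $\Theta(r^{-D})$, and for ReLU networks with two hidden layers it is at least exponential in $N-n$. We also analyze the two Frobenius-optimal strategies of Korzhenkov and Louizos. On whitened linear regression, their Unbiased strategy converges to a model of rank at most $n$.

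## 1 Introduction

Devices in a federation are often too weak to train the model that the server wants. A common response is to send each client a sub-model and merge the updates. In spectral model sharding, the sub-model consists of a few terms from the singular value decomposition (SVD) of each weight matrix [1–3]. The main attraction is that the merged model may be larger than anything a single client could train.

Korzhenkov and Louizos [1] derived two sampling strategies that minimize the error with which the shards approximate the current weights, and left the convergence of training open. Behind this lies a more basic question. Can low-rank clients train the full-rank model with *any* strategy, and how much work does that take?

In this work, we answer the question for three families of losses.

| Loss | Client gradients needed |
|---|---|
| Well-conditioned polynomial of fixed degree $D$, fixed accuracy | $\Theta(r^{-D})$ |
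| Softmax regression, excess risk $\varepsilon$ | between $\varepsilon^{-\Omega(1/r)}$ and $N^3\varepsilon^{-O(1/r)}$ |
| ReLU network with two hidden layers | at least $5^{(N-n)/2}/\mathrm{poly}(N)$ |

The second row is our main result. Weak clients can train a softmax layer beyond their capacity, but a polynomial budget buys only a logarithmic factor in rank. No change to the sampling design, the multipliers or the aggregation rule can improve this in the worst case.

We then return to the strategies of [1], and show that they miss the full model even on linear regression, where the price is low.

## 2 Related Works

HeteroFL, FjORD and FedRolex [4–6] form sub-models from subsets of neurons, while FedHM and PriSM [2, 3] use singular components. Optimal unbiased low-rank approximation of a fixed matrix is studied in [7–10]. Those results concern approximation error and do not bound the cost of training.

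The closest analysis of training is by Shulgin and Richtárik [11], who identify an irreducible bias of independent subnetwork training on quadratic losses. Their result concerns a particular algorithm, whereas our lower bounds cover all algorithms.

Dropout is known to induce nuclear and $k$-support regularization in linear networks [12, 13]. Our Lyapunov function is built from the related spectral box norm [14]. Wu et al. [15] describe a rank collapse in federated low-rank adaptation that is caused by averaging clients of different ranks. The collapse proved here occurs with equal ranks.

The bias of sampled softmax is well known [16]. It can be avoided with an auxiliary variable for each example [17], which lies outside the sharding pipeline. An exponent of order $1/r$ is known in lossy population recovery, where each coordinate is observed with probability $r$ [18–20]. We borrow from that literature both extrapolation in a complex disc and the use of extremal polynomials to build hard instances. The additional difficulty here is that the server may choose any $n$ linear measurements of the features, and may choose them adaptively.

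## 3 Method

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $W$ be a weight matrix whose smaller dimension is $N\ge2$, and let $f(W)$ be the population loss. Clients hold factors with $n$ columns, and $r=n/N$.

**Queries.** In a query, the server chooses $U,V$ with $n$ columns each and receives the factor gradients $GV$ and $G^TU$. In an *exact* query, $G=\nabla f(UV^T)$. In a *noisy* query, independent standard Gaussian noise is added to each entry of $G$.

A *method* chooses its queries adaptively and outputs a matrix of any rank. It may use randomness and unlimited server resources. Each local gradient step is one query, since the server can absorb auxiliary multipliers into the factors and simulate the local optimizer. The model therefore includes [1–3], as well as sub-models that keep $n$ rows or columns of the layer.

### 3.2 Price of the Full Model

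#### 3.2.1 Softmax Regression

Let $y\in\{1,\dots,N\}$, and let $x\in\mathbb R^{N+1}$ have an intercept coordinate $x_0=1$. We assume sub-Gaussian features:
$$\mathbb E e^{\langle w,x\rangle}\le 2e^{\|w\|^2}\quad\text{for all }w. \tag{1}$$
The loss is the cross-entropy
$$f(W)=\mathbb E\Big[\log\sum_{i=1}^N e^{(Wx)_i}-(Wx)_y\Big].$$
Let $\mathcal K_R$ be the set of matrices whose rows have norm at most $R$. Denote by $T(N,n,R,\varepsilon)$ the least number of noisy queries with which some method achieves $f(W)\le\min_{\mathcal K_R}f+\varepsilon$ with probability at least $2/3$, for every such distribution.

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) If $R\ge1$, $\varepsilon\le r/2$ and $n\ge c_2r^{-1}\log(R\log N/\varepsilon)$, then*
$$T(N,n,R,\varepsilon)\le N^3\left(\frac{R\log N}{\varepsilon}\right)^{c_2/r}.$$

*(b) If $r\le10^{-5}$, $\varepsilon\le r^{60}$, $n\ge r^{-4}\log(1/\varepsilon)$ and $R\ge(r^{-1}\log(N/\varepsilon))^7$, then*
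$$T(N,n,R,\varepsilon)\ge\left(\frac1\varepsilon\right)^{c_1/r}.$$
*Part (b) holds even if the labels follow a softmax model in $\mathcal K_R$ and each query returns the whole matrix $G$.*

*Proof.* See Appendix A. ∎

When $R$ and $\log N$ are at most $1/\varepsilon$, the exponents match up to an absolute constant.

The method in (a) samples classes at several rates below $r$ and extrapolates the gradients to rate one. It needs only unbiased client gradients with $\mathbb E\|G\|^2=O(N^2)$, so it also applies to minibatches from heterogeneous clients. Part (b) rests on two feature distributions that have different optimal classifiers, although all their $(n+1)$-dimensional projections nearly coincide.

**Corollary 3.2.** *Let $\varepsilon=(\log N)^{-60}$ and $R=1/\varepsilon$. As $N\to\infty$, polynomially many queries suffice if and only if $N/n=O(\log N/\log\log N)$.*

*Proof.* Sufficiency follows from (a). Otherwise, along a subsequence, $1/r\ge a_N\log N/\log\log N$ for some $a_N\to\infty$ with $a_N\le\log\log N$. Increasing $n$ cannot increase $T$, so we may assume equality up to rounding. Then (b) gives $T\ge N^{\Omega(a_N)}$. ∎

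#### 3.2.2 Polynomial Losses

Let $\mathcal P_D$ consist of the polynomials of degree at most $D$ on $\mathbb R^{N\times N}$ that have a stationary point in the unit ball and Hessian eigenvalues in $[1/2,2]$ throughout that ball. The task is minimization over the ball.

**Theorem 3.3.** *Let $2\le D\le n$.*

*(a) For any polynomial of degree at most $D$, the full gradient at any $W$ can be computed from $D(3e/r)^D$ exact queries. Hence projected gradient descent solves $\mathcal P_D$ to accuracy $\varepsilon$ with $O(D(3e/r)^D\log(1/\varepsilon))$ queries.*

*(b) There is $\varepsilon_D>0$, depending only on $D$, such that solving $\mathcal P_D$ to accuracy $\varepsilon_D$ with probability $2/3$ requires more than $r^{-D}/8$ exact queries.*

*Proof.* See Appendix B. ∎

General quadratic losses thus cost $\Theta(r^{-2})$ queries at fixed accuracy. Each message is smaller by a factor of order $r$, but the total communication grows by a factor of order $1/r$.

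#### 3.2.3 Deep Networks

Consider ReLU networks on $\mathbb R^N$ with two hidden layers of width $\Lambda$ and all parameters in $[-\Lambda,\Lambda]$. A query is now such a network whose first weight matrix has rank at most $n$. It returns the noisy gradient with respect to all parameters.

**Theorem 3.4.** *There is an absolute constant $c_3$ such that the following holds for $\Lambda\ge N^{c_3}$. Let $x\sim\mathcal N(0,I_N)$ and $y=\pm\cos\|x\|^2$, with an unknown global sign. Some network has mean squared error at most $1/100$. Reaching error $1/3$ with probability $2/3$ for both signs requires at least $5^{(N-n)/2}\Lambda^{-c_3}$ queries.*

*Proof.* See Appendix C. ∎

### 3.3 Convergence of the Frobenius-Optimal Strategies

We recall the pipeline of [1]. Given the SVD $W=\sum_i\lambda_iu_iv_i^T$, each of $C$ clients receives an independent shard
$$\hat W=\sum_i z_i\omega_i\lambda_iu_iv_i^T,\qquad z_i\in\{0,1\},\quad \sum_iz_i=n,\quad \mathbb Ez_i=\pi_i .$$
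The client trains the factors $u_i'=\sqrt{\lambda_i}u_i$ and $v_i'=\sqrt{\lambda_i}v_i$, with gradients multiplied by $\min(1,\tau/\omega_i)$ for a fixed $\tau\ge1$. The server averages each factor over the clients that held it and recomputes the SVD.

Put $b=0$ for the *Unbiased* strategy and $b=1/C$, with $C\ge2$, for the *Collective* strategy. The formulas of [1] can then be written together as
$$\frac1{\omega_i}=q_i=b+(1-b)\pi_i=\min\{1,\max\{b,\lambda_i/\theta\}\}, \tag{2}$$
where $\theta$ is chosen so that $\sum_i\pi_i=n$. If $\operatorname{rank}W\le n$, all nonzero terms are sent with $\omega_i=1$.

We consider linear regression with bounded data and whitened population inputs. A minibatch gradient at $X$ is $X\hat\Sigma-\hat B$, where $\mathbb E\hat\Sigma=I$ and $\mathbb E\hat B=W^*$. The expectation includes the choice of client, so individual clients may be heterogeneous.

Clients are drawn independently of the past and of the shards, and have equal weights. In round $t$ they take a fixed number of plain SGD steps of size $\eta_t$, where $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Any joint law of $z$ with the given marginals is allowed.

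**Theorem 3.5.** *Let $W^*$ have singular values $\lambda_1^*>\dots>\lambda_N^*>0$. Almost surely on the event that the iterates $W_t$ are bounded:*

*(a) The Unbiased strategy converges, and its limit is a sum of at most $n$ terms of the SVD of $W^*$.*

*(b) Every limit point of the Collective strategy is such a sum plus a remainder of operator norm at most $\lambda_n^*/C$.*

*In both cases*
$$\liminf_t\|W_t-W^*\|^2\ge\sum_{i>n}(\lambda_i^*-b\lambda_n^*)_+^2.$$
*For fixed $W_0$, the probability of bounded iterates tends to one as $\sum\eta_t^2\to0$.*

*Proof.* See Appendix D.1. ∎

The cause is visible in (2). Every term with $0<\pi_i<1$ reaches the client with the same magnitude $\omega_i\lambda_i=\theta$, so two such terms cannot fit different singular values. A weaker conclusion holds without whitening.

**Proposition 3.6.** *Let $f$ be any strongly convex quadratic with minimizer $W^*$ and condition number $\kappa$, and let client gradients be unbiased. If the expected Unbiased update at $W$ vanishes to first order in the step size, then*
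$$\|W-W^*\|^2\ge\frac14\sum_{i>n+\lceil\kappa^2n\rceil}(\lambda_i^*)^2 .$$

*Proof.* See Appendix D.2. ∎

## 4 Discussion

**Scope of the lower bounds.** The bounds are worst-case statements and do not contradict the empirical gains in [1]. The constants in Theorem 3.1(b) are far from practical sizes, so that result identifies an asymptotic exponent.

Theorems 3.1 and 3.4 shard a layer that reads the input directly, whereas the experiments in [1] leave the first and last layers intact. Clients that also store a frozen full-rank model are outside our setting.

**Role of noise.** Theorems 3.1(b) and 3.4 use Gaussian gradient noise. They therefore apply to any guarantee that assumes only unbiased gradients of bounded variance. Some such restriction is needed, because a noiseless single-example gradient can reveal the example and allow centralized training. Theorem 3.3(b) needs no noise.

**Scope of the convergence result.** Theorem 3.5 treats one linear layer and does not specify which singular terms survive. Convergence of the strategies of [1] on nonlinear networks remains open.

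## 5 Conclusion

We determined the cost of training a full-rank layer from low-rank shards for softmax regression and for polynomial losses. It is exponential in $1/r$ in the first case and polynomial in the second. For deeper networks it can be exponential in the number of missing directions. We also showed that optimal approximation of the weights does not by itself lead to the full model: on whitened regression, the unbiased strategy ends at a rank that one client could have held.

## References

[1] D. Korzhenkov, C. Louizos. On sampling strategies for spectral model sharding. NeurIPS, 2024.

[2] D. Yao et al. FedHM: Efficient federated learning for heterogeneous models via low-rank factorization. arXiv:2111.14655.

[3] Y. Niu et al. Federated learning of large models at the edge via principal sub-model training. arXiv:2208.13141.

[4] E. Diao, J. Ding, V. Tarokh. HeteroFL. ICLR, 2021.

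[5] S. Horváth et al. FjORD. NeurIPS, 2021.

[6] S. Alam et al. FedRolex. NeurIPS, 2022.

[7] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.

[8] F. Benzing et al. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.

[9] L. P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647.

[10] K. Liu. Unbiased low-rank approximation for repeated matrix-vector multiplication. arXiv:2611.00787.

[11] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[12] J. Cavazza et al. Dropout as a low-rank regularizer for matrix factorization. AISTATS, 2018.

[13] A. Pal, C. Lane, R. Vidal, B. Haeffele. On the regularization properties of structured dropout. CVPR, 2020.

[14] A. McDonald, M. Pontil, D. Stamos. New perspectives on $k$-support and cluster norms. JMLR, 2016.

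[15] F. Wu, J. Hu, G. Min, S. Wang. Preventing rank collapse in federated low-rank adaptation with client heterogeneity. arXiv:2602.13486.

[16] Y. Bengio, J.-S. Senécal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. IEEE Trans. Neural Networks, 2008.

[17] F. Fagan, G. Iyengar. Unbiased scalable softmax optimization. arXiv preprint, 2018.

[18] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[19] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[20] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Theory of Computing, 2020.

[21] A. Mikhalev, I. Oseledets. Rectangular maximum-volume submatrices and their applications. Linear Algebra Appl., 2018.

[22] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

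[23] M. Cohen et al. Uniform sampling for matrix approximation. ITCS, 2015.

[24] F. Kuo, I. Sloan, G. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. Math. Comp., 2010.

[25] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[26] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[27] O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.

[28] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

## A Softmax Regression

Auxiliary notation is local to each proof. We write $s(z)$ for the softmax of $z\in\mathbb R^N$.

### A.1 Upper Bound

Put $\Lambda=R\log(4eN)$. By (1) and Jensen's inequality, $\mathbb E\|Wx\|_\infty\le\Lambda$ on $\mathcal K_R$. Also $\mathbb E\|x\|^2=O(N)$. Set
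$$k=\Big\lceil\frac8r\log\frac{400\Lambda}{r\varepsilon}\Big\rceil .$$
For $c_2$ large enough, the hypothesis gives $n\ge20k$.

**Extrapolation weights.** For $l=1,\dots,k$, define
$$t_l=1-\frac r8\Big(1+\frac lk\Big),\qquad B(t)=\prod_{l=1}^k\frac{t-t_l}{1-t_lt},\qquad w_l=-\frac{B(0)}{t_lB'(t_l)} .$$
Let $h$ be a polynomial with values in $\mathbb C^N$. Integrate $h(t)B(0)/(tB(t))$ over the unit circle, where $|B|=1$. Since $|B(0)|\le e^{-kr/8}$, the residue theorem gives
$$\Big\|h(0)-\sum_lw_lh(t_l)\Big\|_1\le e^{-kr/8}\max_{|t|=1}\|h(t)\|_1. \tag{3}$$
Since $1-t_lt_j\le r/2$, we have $|B'(t_l)|\ge(l-1)!\,(k-l)!/(4k)^{k-1}$. Therefore
$$\sum_l|w_l|\le\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k. \tag{4}$$

**Dependence on the sampling rate.** Let $s^S(z)$ be the softmax over the classes in $S$, extended by zero. Let $S$ contain each class independently with probability $p$, and put $a_j=e^{z_j}$. From $1/a=\int_0^\infty e^{-ua}du$ we get $\mathbb E s^S(z)/p=\varphi(1-p)$, where
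$$\varphi_i(\zeta)=\int_0^\infty a_ie^{-ua_i}\prod_{j\ne i}\big(e^{-ua_j}+\zeta(1-e^{-ua_j})\big)\,du .$$
These polynomials have nonnegative coefficients, and $\varphi(0)=s(z)$. Hence, for $|\zeta|\le\varrho:=1-r/8$,
$$\|\varphi(\zeta)\|_1\le\sum_i\varphi_i(\varrho)\le\frac1{1-\varrho}=\frac8r. \tag{5}$$

**The estimator.** Fix $W\in\mathcal K_R$. For each $l$, draw $S_l$ at rate $p_l=1-\varrho t_l\in[r/8,r/2]$. If $|S_l|>n$, set $G_l=0$. By Chernoff's bound this has probability at most $e^{-n/6}$.

Otherwise, keep the rows of $W$ in $S_l$, add an offset $o$ to their intercepts, and set the other rows to zero. Query this matrix with $U=(e_i)_{i\in S_l}$. Let $G_l$ consist of the returned rows of $G$, padded with zeros. The estimator is
$$\hat g=\sum_l w_lG_l/p_l .$$

On $S_l$, the softmax of the queried model differs from $s^{S_l}(Wx)$ by at most $\min(1,Ne^{\|Wx\|_\infty-o})$ in $\ell_1$. This tends to zero in $L^2$ as $o\to\infty$, uniformly over $\mathcal K_R$ and over distributions satisfying (1). Fix $o$ so that its effect on $\langle\mathbb E\hat g,W-W'\rangle$ is at most $\varepsilon/100$ for all $W,W'\in\mathcal K_R$.

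Apart from this effect, the bias of $\hat g$ has the form $\mathbb E[\delta(x,y)x^T]$. Apply (3) to $h(t)=\varphi(\varrho t)-e_y$, and use (4) and (5). This gives
$$\|\delta(x,y)\|_1\le\frac9re^{-kr/8}+\frac{16}r(8e)^ke^{-n/6}\le\frac{25}re^{-kr/8}\le\frac{\varepsilon}{16\Lambda},$$
where the second term accounts for oversized sets. Thus
$$|\langle\mathbb E\hat g-\nabla f(W),W-W'\rangle|\le\varepsilon/6\quad\text{for all }W,W'\in\mathcal K_R .$$
Moreover, $\mathbb E\|\hat g\|^2\le m_2$ for some $m_2=O((8e)^{2k}N^2/r^2)$.

**Optimization.** Run projected SGD on $\mathcal K_R$, whose diameter is $2R\sqrt N$. The usual telescoping bound for convex functions shows that the average $\bar W$ of $T'$ iterates satisfies
$$\mathbb Ef(\bar W)-\min_{\mathcal K_R}f\le2R\sqrt{Nm_2/T'}+\varepsilon/6 .$$
This is at most $\varepsilon/3$ for some $T'=O(N^3R^2(8e)^{2k}/(r\varepsilon)^2)$. Markov's inequality gives success probability $2/3$. The number of queries is at most $kT'$, which proves (a), since $1/r\le1/\varepsilon$. ∎

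### A.2 Lower Bound

For a signed measure, $\|\cdot\|_1$ denotes the total variation norm and $P_\#$ the image under a map $P$. Set
$$\rho=10^4r,\qquad k=\Big\lfloor\frac{\log(1/\varepsilon)}{60\rho}\Big\rfloor,\qquad H=\lceil\rho^{-2}\rceil,\qquad J=kH .$$
The hypotheses give $\rho\le1/10$, $k\ge100$ and $100k\le J\le\log(1/\varepsilon)/(30\rho^3)$. Consequently
$$J\le N/4,\qquad (2/\rho)^{J+1}\le e^n,\qquad 8J^5<\varepsilon^{-1/2}. \tag{6}$$

#### A.2.1 Covering by Random Coordinates

Given $v_1,\dots,v_N\in\mathbb R^{n+1}$, say that a set $B$ *covers* an index $a$ if $v_a=\sum_{i\in B}c_iv_i$ with $\|c\|\le1$.

For each $l\ge9$, let $B_l$ contain each index independently with probability $2^{-l/2}$. These sets are drawn independently, and $B=\bigcup_lB_l$.

**Lemma A.1.** *With probability at least $1-2e^{-n}$, we have $|B|\le N/2$ and $B$ covers all but at most $1024n$ indices.*

The proof combines maximum-volume subsets [21] with a sample compression argument [22]. A related bound in expectation appears in [23].

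*Proof.* Put $d=2(n+1)$. We first show that every set of indices has a subset of size at most $d$ that covers it.

For a set larger than $d$, work in the span of its vectors. Choose a $d$-subset $Y$ maximizing $\det\Sigma_Y$, where $\Sigma_Y=\sum_{i\in Y}v_iv_i^T$. Take another index $a$ of the set, and put $\ell_i=v_i^T\Sigma_{Y\cup\{a\}}^{-1}v_i$ for $i\in Y\cup\{a\}$. These numbers sum to at most $n+1$, and deleting $i$ multiplies the determinant by $1-\ell_i$. By maximality, $\ell_a$ is the smallest of them, so $\ell_a\le1/2$. Hence $v_a^T\Sigma_Y^{-1}v_a=\ell_a/(1-\ell_a)\le1$, which means that $Y$ covers $a$.

Now fix a set $Z$ with $|Z|\le2^ld$. Suppose that $B_l$ leaves more than $2^{l-1}d$ indices of $Z$ uncovered. Take $Y\subseteq B_l\cap Z$ of size at most $d$ that covers $B_l\cap Z$. Then $Y$ leaves more than $2^{l-1}d$ indices of $Z$ uncovered, and $B_l$ misses all of them. A union bound over $Y\subseteq Z$ bounds the probability of this event by
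$$(e2^l)^d\exp(-2^{l/2-1}d)\le e^{-(l-5)d}.$$

Start with all indices and a sufficiently large $l$. Apply this bound successively down to $l=9$, each time to the indices still uncovered. Except with probability $e^{-n}$, at most $2^8d\le1024n$ indices remain.

Finally, indices belong to $B$ independently with probability at most $1/6$. Hoeffding's inequality gives $\Pr(|B|>N/2)\le e^{-N/5}\le e^{-n}$. ∎

#### A.2.2 Two Laws with Nearly Equal Projections

Put
$$h=\log(J+1),\qquad L=\pi h/r,\qquad t_0=100(LJ+\log N).$$
For $0\le K\le J$, define a law $\nu_K$ of $z\in\mathbb R^N$ as follows. Draw distinct indices $a_1,\dots,a_J$ uniformly, and set
$$z_{a_l}=t_0+h\,\mathbb I(l\le K),\qquad z_i=L\sum_{l=1}^J\xi_{l,i}\quad\text{for all other }i.$$
The $\xi_{l,i}$ are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Thus $J$ special coordinates lie far above the noise, and $K$ of them are raised by a further $h$.

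Let $\Delta_j=\sum_{K=0}^j(-1)^{j-K}\binom jK\nu_K$.

**Lemma A.2.** *For every linear map $P:\mathbb R^N\to\mathbb R^{n+1}$ and every $j\le J$, we have $\|P_\#\Delta_j\|_1\le2\rho^j$.*

*Proof.* Let $v_i=Pe_i$. Draw $B$ first. If $|B|\le N/2$, draw $a_1,\dots,a_J$ uniformly outside $B$, and otherwise draw them from all indices. By symmetry, the tuple is still uniform.

Condition on $B$ and the tuple. The conditional version of $P_\#\Delta_j$ always has norm at most $2^j$. On the event of Lemma A.1, it is the convolution of a probability measure with the $j$ signed measures
$$(\delta_{hv_{a_l}}-\delta_0)*\operatorname{Law}\Big(L\sum_{i\in B}\xi_{l,i}v_i\Big),\qquad l=1,\dots,j .$$
Each of these has norm at most $2$.

Suppose that $a_l$ is covered, with coefficients $c$. Then the $l$-th measure is a linear image of $q(\cdot-hc/L)-q$, where $q$ is the density of $(\xi_{l,i})_{i\in B}$. Each coordinate has Fisher information $\pi^2$, so Cauchy–Schwarz gives
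$$\|q(\cdot-u)-q\|_1\le\int|\langle u,\nabla q\rangle|\le\pi\|u\| .$$
The $l$-th measure therefore has norm at most $\pi h/L=r$.

On the same event, given $B$ and the earlier indices, $a_l$ is uncovered with probability at most $1024n/(N/2-J)\le4096r$. Averaging and using (6), we obtain
$$\|P_\#\Delta_j\|_1\le(8193r)^j+2^{j+1}e^{-n}\le2\rho^j .\qquad∎$$

We now choose the distribution of $K$. Put $\gamma=1-6\rho$, so that $\gamma^H\le\rho$. Define the polynomials
$$\psi(\zeta)=(1-\zeta)\frac{1-(\gamma\zeta)^H}{1-\gamma\zeta},\qquad M(\zeta)=\psi(\zeta)^k=\sum_{K=0}^Jm_K\zeta^K=\sum_{j=k}^J\mu_j(\zeta-1)^j .$$
Let $Z=\sum_K|m_K|$. Since $m_0=1$ and $M(1)=0$, we have $Z\ge2$. We use three estimates.

1. On $|\zeta|=1$, we have $|\psi|\le2(1+\rho)/(1+\gamma)\le e^{7\rho}$. Parseval's identity gives $Z\le\sqrt{J+1}\,e^{7\rho k}$.
2. On $[0,1]$, we have $\psi\ge0$. On $[0,1/2]$, we have $\psi\ge(1-\rho)/(1+6\rho)\ge e^{-8\rho}$. Hence $\int_0^1M\ge\frac12e^{-8\rho k}$.
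3. On $|\zeta-1|=2\rho$, we have $|\gamma\zeta|\le1$ and $|1-\gamma\zeta|\ge4\rho$, so $|\psi|\le1$. Cauchy's estimate gives $|\mu_j|\le(2\rho)^{-j}$.

Using the positive and negative parts of the coefficients, define the probability measures
$$\nu_\pm=\frac12\nu_1+\frac1Z\sum_K(m_K)_\pm\,\nu_K .$$
The linear substitution $\zeta^K\mapsto\nu_K$ sends $(\zeta-1)^j$ to $\Delta_j$. Therefore $\nu_+-\nu_-=Z^{-1}\sum_{j\ge k}\mu_j\Delta_j$. Lemma A.2 and estimate 3 yield
$$\|P_\#(\nu_+-\nu_-)\|_1\le2^{1-k}\quad\text{for every linear }P:\mathbb R^N\to\mathbb R^{n+1}. \tag{7}$$

#### A.2.3 The Optimal Classifiers Differ

Let $F_\pm(\beta)=\mathbb E_{\nu_\pm}\log\sum_ie^{\beta z_i}$. Its first two derivatives are the expected mean and variance of $z_i$ when $i\sim s(\beta z)$. Keeping only the special coordinates gives
$$\tilde F_\pm(\beta)=\beta t_0+\mathbb E_{\nu_\pm}\log(J-K+Ke^{\beta h}).$$

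Let $\beta\in[1/2,1]$. The other coordinates have total softmax weight at most $Ne^{-0.49t_0}$, and all coordinates lie in an interval of length $2t_0$. Hence the first two derivatives of $F_\pm$ and $\tilde F_\pm$ differ by at most $8t_0^2Ne^{-0.49t_0}\le e^{-J}$.

We have $\tilde F_\pm''\le h^2/4$. The component $\frac12\nu_1$ alone gives $\tilde F_\pm''\ge h^2/(8J)\ge2/J$. Thus
$$1/J\le F_\pm''\le J\quad\text{on }[1/2,1]. \tag{8}$$

Put $g=e^{-15\rho k}/J\ge\varepsilon^{1/4}/J$. Since $e^h=J+1$ and $\sum_Km_K=0$, estimates 1 and 2 give
$$\tilde F_-'(1)-\tilde F_+'(1)=-\frac{h(J+1)}{JZ}\sum_Km_K\frac K{K+1}=\frac{h(J+1)}{JZ}\int_0^1M\ge3g .$$
As $e^{-J}\le g$, it follows that
$$F_-'(1)-F_+'(1)\ge g. \tag{9}$$

**Labels.** Since $M(1)=M'(1)=0$, the mean of $\sum_iz_i$ is the same under both laws. Thus $F_-'(0)=F_+'(0)$. Put $\beta_+=1$ and $\alpha=F_+'(1)$. By convexity and (9), $F_-'(0)\le\alpha<F_-'(1)$. So there is $\beta_-\in[0,1]$ with $F_-'(\beta_-)=\alpha$. Our two instances are
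$$z\sim\nu_\pm,\qquad x=(1,z/R),\qquad y\sim s(\beta_\pm z).$$
They are well specified, with optimal matrices $(0,\beta_\pm RI)\in\mathcal K_R$.

The hypothesis on $R$ gives $R\ge2\sqrt J(t_0+h)$ and $R\ge L\sqrt J$. For $w=(w_0,w')$, Hoeffding's lemma applied to the noise gives
$$\mathbb Ee^{\langle w,x\rangle}\le\exp\big(w_0+\|w'\|/2+\|w'\|^2/2\big)\le e^{3/8+\|w\|^2},$$
so (1) holds.

The matrix $\mathbb E[e_yx^T]$ is the same in both instances. Indeed, permutation symmetry determines it from $\mathbb Ez_y=\alpha$ and $\mathbb E\sum_iz_i$.

**Separation.** The losses $f_\pm$ are convex and invariant under simultaneous permutations of classes and coordinates. Averaging any $W$ over these permutations produces the logits $\beta z$ plus a multiple of the all-ones vector, for some real $\beta$. Hence, with the same $\beta$ for both signs,
$$f_\pm(W)\ge\phi_\pm(\beta):=F_\pm(\beta)-\alpha\beta,\qquad \min f_\pm=\min\phi_\pm .$$

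Let $\delta=g/(2J)$. We have $\phi_+'(1)=0$, and (8) and (9) give $\phi_-'(1-2\delta)\ge0$. By convexity and (8):

- if $\beta\le1-\delta$, then $\phi_+(\beta)\ge\phi_+(1)+\delta^2/(2J)$;
- if $\beta\ge1-\delta$, then $\phi_-(\beta)\ge\phi_-(1-2\delta)+\delta^2/(2J)$.

By (6), $\delta^2/(2J)\ge\sqrt\varepsilon/(8J^5)>\varepsilon$. No matrix is therefore $\varepsilon$-optimal for both instances.

#### A.2.4 The Queries Cannot Tell Them Apart

Let $X$ have rank at most $n$, with no bound on its norm. The label terms cancel, so
$$\Gamma:=\nabla f_+(X)-\nabla f_-(X)=\int s(Xx)x^T\,d(\nu_+-\nu_-).$$
For each row $i$, there is a unit vector $w$ with
$$\|\Gamma_i\|=\int s_i(Xx)\langle w,x\rangle\,d(\nu_+-\nu_-).$$
The integrand depends on $z$ only through a linear map $P$ into $\mathbb R^{n+1}$. The measure $|P_\#(\nu_+-\nu_-)|$ is dominated by $P_\#(\nu_++\nu_-)$, and has mass at most $2^{1-k}$ by (7). Also, (1) gives $\mathbb E\langle w,x\rangle^4\le48e$. Two applications of Cauchy–Schwarz yield
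$$\|\Gamma_i\|^2\le\big(\mathbb E_{\nu_+}s_i(Xx)+\mathbb E_{\nu_-}s_i(Xx)\big)\sqrt{96e\cdot2^{1-k}} .$$
Summing over $i$ gives $\|\Gamma\|^2\le46\cdot2^{-k/2}$.

By the chain rule, the transcripts of $T$ adaptive noisy queries have Kullback–Leibler divergence at most $23T2^{-k/2}$. A successful method makes their total variation distance at least $1/3$. Pinsker's inequality then forces a divergence of at least $2/9$. Hence $T\ge2^{k/4}\ge\varepsilon^{-c_1/r}$ for an absolute $c_1>0$. ∎

## B Polynomial Losses

### B.1 Upper Bound

We use the anchored decomposition [24]. Put $k=\lfloor n/D\rfloor$ and $m=\lceil N/k\rceil\le3D/r$. Split the SVD of $W$ into blocks $W_1,\dots,W_m$ of rank at most $k$, and write $W_S=\sum_{i\in S}W_i$.

The map $S\mapsto\nabla f(W_S)$ is a polynomial of degree at most $D-1$ in the indicator of $S$. Möbius inversion therefore gives
$$\nabla f(W)=\sum_{|S|\le D-1}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\nabla f(W_{S'}).$$

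Each matrix on the right needs at most $(D-1)k\le n-k$ factor columns. Append a matrix $P$ of $k$ standard basis vectors to $U$, and $k$ zero columns to $V$. The product is unchanged, and the query returns $\nabla f(W_{S'})^TP$. So $m$ queries recover each gradient, and the total is
$$m\sum_{j<D}\binom mj\le m\Big(\frac{em}{D-1}\Big)^{D-1}\le D(3e/r)^D .\qquad∎$$

### B.2 Lower Bound

**The instance.** Let $\mathcal G$ be an $N^D\times N^D$ standard Gaussian matrix. Define
$$p(W)=\frac{\langle\mathcal G,W^{\otimes D}\rangle}N,\qquad f(W)=\frac12\|W-B\|^2+\gamma p(W),\qquad B=\frac I{2\sqrt N},\qquad\gamma=\frac{2^{-D}}{100D^4}.$$
For unit matrices, $\|\bigotimes_jY_j-\bigotimes_jY_j'\|^2\le\sum_j\|Y_j-Y_j'\|^2$. The Sudakov–Fernique inequality then gives $\mathbb E\sup\langle\mathcal G,\bigotimes_jY_j\rangle\le DN$.

Hence there is an event $\mathcal E$ of probability at least $0.9$ on which $\|\nabla p\|\le10D^2$ and $\|\nabla^2p\|_{\rm op}\le10D^3$ throughout the unit ball. On $\mathcal E$, the map $W\mapsto B-\gamma\nabla p(W)$ is a contraction of the ball, and $f\in\mathcal P_D$.

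Define $\varepsilon_D$ by $4\sqrt{\varepsilon_D}=2^{-D}/(20D^2)$. On $\mathcal E$, every $\varepsilon_D$-optimal $W$ satisfies
$$\|\nabla f(W)\|\le2^{-D}/(20D^2),\qquad\|W-B\|\le2^{-D}/D^2. \tag{10}$$

**What the queries reveal.** Let $\mathcal L_W$ be the derivative of $W\mapsto W^{\otimes D}$, so that $\nabla p(W)=\mathcal L_W^*\mathcal G/N$. The answer to a query $(U,V)$ is determined by $\mathcal GV^{\otimes D}$ and $(U^{\otimes D})^T\mathcal G$. We reveal both.

After at most $r^{-D}/8$ queries, the method has seen $P\mathcal G$ and $\mathcal GQ$, where $P,Q$ are orthogonal projections of rank at most $N^D/8$. Put $\Pi Z=(I-P)Z(I-Q)$. Conditionally on the transcript, $\Pi\mathcal G$ is standard Gaussian on the range of $\Pi$. This follows by induction over the queries, because orthogonal components of a standard Gaussian are independent (cf. [25]).

**The remaining uncertainty.** Summing over the matrix units $E_{ab}$ gives
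$$\sum_{a,b}(\mathcal L_IE_{ab})(\mathcal L_IE_{ab})^T=DN\cdot I+\sum_{i\ne j}\mathrm{Swap}_{ij},$$
where $\mathrm{Swap}_{ij}$ exchanges two tensor factors. The same identity holds with the transpose on the first factor. This matrix has trace at least $DN^{D+1}$ and operator norm at most $2DN$.

Since $\|\Pi Z\|^2\ge\|Z\|^2-\|PZ\|^2-\|ZQ\|^2$, the Hilbert–Schmidt norm satisfies
$$\|\Pi\mathcal L_I\|_{\rm HS}^2\ge DN^{D+1}/2\ge N^{D+1}.$$
By homogeneity, $\|\Pi\mathcal L_B\|_{\rm HS}\ge2^{1-D}N$. On the unit ball, $\|\mathcal L_W-\mathcal L_B\|_{\rm HS}\le ND^2\|W-B\|$.

Suppose that the output satisfies the second inequality in (10). Then $\nabla f(W)$ is conditionally Gaussian, with covariance of trace $v^2\ge4^{-D}$. Any Gaussian vector $\xi$ with this covariance trace satisfies $\mathbb Ee^{-u\|\xi\|^2}\le(1+2uv^2)^{-1/2}$, whatever its mean. Taking $u=1/(2t^2v^2)$ gives $\Pr(\|\xi\|\le tv)\le\sqrt e\,t$.

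Thus (10) has probability at most $0.1$, and the success probability given $\mathcal E$ is at most $1/9$. Some fixed $f\in\mathcal P_D$ therefore defeats the method. ∎

## C Deep Networks

The construction of the network follows [26], and the use of a periodic target to suppress gradients is in the spirit of [27].

**Representation.** The first hidden layer interpolates each $x_i^2$ on $[-10N,10N]$ with error at most $1/(100N)$. The second applies to their sum a piecewise linear function, bounded by one, that approximates the cosine within $1/100$ on $[0,100N^3+1]$. Widths and weights are polynomial in $N$. The error is at most $2/100$ on the cube and at most $2$ outside it. The mean squared error is therefore below $1/100$.

**Separation.** For any network $h$, the two losses satisfy
$$f_++f_-\ge2\,\mathbb E\cos^2\|x\|^2\ge1-17^{-N/4}>2/3.$$
So reaching error $1/3$ identifies the sign.

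**Indistinguishability.** The two gradients differ by $-4\,\mathbb E[\cos\|x\|^2\,\nabla h(x)]$, where $\nabla$ acts on the parameters. Let $P$ project onto an $n$-dimensional space containing the rows of the first weight matrix, and write $x=Px+x^\perp$.

Each entry of $\nabla h$ has the form $\varphi(Px)+\varphi'(Px)x_j^\perp$, with $\mathbb E|\varphi|\le\Lambda^{O(1)}$. The second term contributes nothing, by the symmetry $x^\perp\mapsto-x^\perp$. For the first term,
$$\big|\mathbb E[\cos\|x\|^2\mid Px]\big|\le\big|(1-2\mathrm i)^{-(N-n)/2}\big|=5^{-(N-n)/4}.$$
Each query thus adds at most $\Lambda^{O(1)}5^{-(N-n)/2}$ to the divergence. Pinsker's inequality finishes the proof as in Appendix A.2.4. ∎

## D Frobenius-Optimal Strategies

### D.1 Proof of Theorem 3.5

**The potential.** By the Lagrange conditions, the vector $q$ in (2) attains
$$\Psi(W)=\min\Big\{\sum_i\lambda_i^2/q_i:\ b\le q_i\le1,\ \sum_iq_i\le n+b(N-n)\Big\},$$
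with $0/0=0$. This is the squared spectral box norm [14]. Transposing if necessary, assume that $W$ has $N$ rows. Since $(Q^{-1})_{ii}\ge1/Q_{ii}$ in every orthonormal basis,
$$\Psi(W)=\inf\{\operatorname{tr}W^TQ^{-1}W:\ Q\succ0,\ bI\preceq Q\preceq I,\ \operatorname{tr}Q\le n+b(N-n)\}. \tag{11}$$
The objective is jointly convex, so $\Psi$ is convex. Also $\Psi(W)\ge\|W\|^2$, with equality when the rank is at most $n$.

Put $x_i=\lambda_i/q_i$, and define
$$E=\sum_ix_iu_iv_i^T-W^*,\qquad\Phi(W)=\tfrac12\Psi(W)-\langle W,W^*\rangle .$$
For $b>0$ we have $x_i\le\lambda_i/b$, and for $b=0$ we have $x_i\le\sum_j\lambda_j$. So the shards are bounded when $W$ is bounded. All constants below are uniform on bounded sets.

**One round.** A local step changes $u_i'$ by $-\eta\min(\omega_i,\tau)Gv_i'$, and changes $v_i'$ similarly. The aggregated changes $\delta u_i,\delta v_i$ are therefore $O(\eta\sqrt{\lambda_i})$.

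Every shard containing term $i$ satisfies $(\hat W-W^*)v_i=Ev_i$ and $(\hat W-W^*)^Tu_i=E^Tu_i$. With $\ell$ local steps, this gives
$$\mathbb E\delta u_i=-\eta a_i\sqrt{\lambda_i}Ev_i+O(\eta^2),\qquad \mathbb E\delta v_i=-\eta a_i\sqrt{\lambda_i}E^Tu_i+O(\eta^2),$$
where $a_i=\ell\min(\omega_i,\tau)\big(1-(1-\pi_i)^C\big)\ge\pi_i$.

The new matrix is $W^+=(I+A)W(I+B)^T$, where $A=\sum_{\lambda_i>0}\delta u_iu_i^T/\sqrt{\lambda_i}$ and $B$ is defined likewise. Both are $O(\eta)$. We claim that
$$\Phi(W^+)\le\Phi(W)+\langle E,AW+WB^T\rangle+O(\eta^2). \tag{12}$$

For $b>0$, use $Q=\sum_iq_iu_iu_i^T$ in (11) at $W^+$ and expand.

For $b=0$, take a fresh shard $\hat W$ of $W$. The matrix $(I+A)\hat W(I+B)^T$ has rank at most $n$ and mean $W^+$. By Jensen's inequality, $\Psi(W^+)$ is at most its expected squared norm. Expanding with $\mathbb E\hat W\hat W^T=\sum_i\lambda_ix_iu_iu_i^T$ and $\mathbb E\hat W^T\hat W=\sum_i\lambda_ix_iv_iv_i^T$ proves (12).

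Taking expectations in (12), we obtain
$$\mathbb E[\Phi(W^+)\mid W]\le\Phi(W)-\eta\mathcal D(W)+O(\eta^2), \tag{13}$$
where
$$\mathcal D(W)=\sum_i\pi_i\lambda_i\big(\|Ev_i\|^2+\|E^Tu_i\|^2\big).$$

**Convergence.** The Robbins–Siegmund theorem [28] concerns nonnegative adapted sequences with $\mathbb E_tY_{t+1}\le Y_t-Z_t+e_t$ and $\sum e_t<\infty$. It states that $Y_t$ converges and $\sum Z_t<\infty$ almost surely. Apply it to (13), stopped on leaving $\{\Phi-\min\Phi\le M\}$, and let $M\to\infty$. On the event of bounded iterates, this gives $\sum_t\eta_t\mathcal D(W_t)<\infty$.

The stopped inequality also bounds the exit probability by $\big(\Phi(W_0)-\min\Phi+O_M(\sum\eta_t^2)\big)/M$. Since the sublevel sets of $\Phi$ are bounded, this proves the last sentence of the theorem.

Next, $\mathcal D$ is continuous. By strict convexity, the optimal $q_i$ is unique whenever $\lambda_i>0$. Limits of optimizers are optimizers because $\Psi$ is continuous. Terms with $\lambda_i\to0$ vanish. Finally, equal singular values have equal $q_i$, so the choice of SVD does not matter.

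Since $\sum\eta_t=\infty$, we have $\liminf\mathcal D(W_t)=0$. Steps have size $O(\eta_t)$, and $\mathcal D$ is uniformly continuous on bounded sets. So each late passage of $\mathcal D$ from below $\delta$ to above $2\delta$ contributes a fixed positive amount to $\sum\eta_t\mathcal D(W_t)$. Hence $\mathcal D(W_t)\to0$.

**Limit points.** Suppose that $\mathcal D(W)=0$. Then $(x_i,u_i,v_i)$ is a singular triple of $W^*$ whenever $\pi_i\lambda_i>0$. If $\operatorname{rank}W\le n$, then $W$ is a sum of at most $n$ singular terms of $W^*$.

Otherwise, all terms with $0<\pi_i<1$ have $x_i=\theta$. The singular values of $W^*$ are distinct, so there is at most one such term. Since $\sum\pi_i=n$ is an integer, there is none. The first $n$ terms of $W$ are therefore singular terms of $W^*$, and the others satisfy
$$\lambda_i\le b\theta\le b\lambda_n\le b\lambda_n^* .$$
This proves (b).

For $b=0$, the second case is impossible, so there are finitely many possible limit points. As the steps tend to zero, the sequence converges, which proves (a).

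In both cases, every limit point has $\lambda_i\le b\lambda_n^*$ for $i>n$. The error bound now follows from Mirsky's inequality $\|W-W^*\|^2\ge\sum_i(\lambda_i-\lambda_i^*)^2$. ∎

### D.2 Proof of Proposition 3.6

We may assume that $\operatorname{rank}W>n$. The $i$-th diagonal entry of the expected first-order update, in the SVD basis, is
$$-2\eta a_i\lambda_i\,\mathbb E[u_i^T\nabla f(\hat W)v_i\mid z_i=1].$$
Let $\hat W_F=\theta\sum_{0<\pi_i<1}z_iu_iv_i^T$. Since all these entries vanish, $\mathbb E\langle\nabla f(\hat W),\hat W_F\rangle=0$. Also $\hat W-W=\hat W_F-\mathbb E\hat W_F$. Therefore
$$\mathbb E\langle\hat W-W,\nabla^2f\,(\hat W-W)\rangle=-\langle\nabla f(W),\mathbb E\hat W_F\rangle .$$
Put $d=\sum_i\pi_i(1-\pi_i)$. We have $\mathbb E\|\hat W-W\|^2=\theta^2d$ and $\|\mathbb E\hat W_F\|\le\theta\sqrt n$. It follows that $\theta d\le\kappa\sqrt n\,\|W-W^*\|$.

Next, $\sum_{i>n}\pi_i=\sum_{i\le n}(1-\pi_i)\le2d$. To see the inequality, use the first sum if $\pi_{n+1}\le1/2$ and the second otherwise. Hence $\sum_{i>n}\lambda_i\le2\theta d$.

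A nonincreasing nonnegative sequence with sum $m$ has squared norm at most $m^2/(4k)$ after its first $k$ entries are removed. With $k=\lceil\kappa^2n\rceil$, the matrix $W$ is thus within $\|W-W^*\|$ of a matrix of rank at most $n+k$. Then $W^*$ is within $2\|W-W^*\|$ of that matrix, and the Eckart–Young–Mirsky theorem gives the claim. ∎
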